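# Cascades of Late Detections and the Exact Regret Exponent of Detection Augmented Bandit Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detection Augmented Bandit (DAB) procedures restart a stationary bandit algorithm whenever a change detector raises an alarm. Their regret guarantees assume well separated change-points. We determine how far the constant in this assumption can be lowered, and what is lost beyond that point. The obstacle is a cascade: a late alarm leaves fewer reference samples for the next change, which is then detected later still.

For a Gaussian stream, we bound the success probability of every restarted detector by the probability that an explicit random tridiagonal matrix is positive semidefinite. The generalized likelihood ratio (GLR) test nearly attains this bound. For equal spacings and change sizes, this yields a cascade exponent $I(\lambda)$, where $\lambda$ is the normalized spacing. The exponent vanishes for $\lambda\le4$ and behaves as $\frac23(\lambda/4-1)^{3/2}$ just above $4$.

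We then consider the DAB procedure with at least three arms, horizon-tuned UCB, and a GLR test with constant threshold $\theta\log T$, $\theta\ge5/2$. Over environments with boundedly many changes and bounded gaps, its worst-case regret exponent is exactly $\max\{1/2,\,1-\theta I(\lambda)\}$.

## I. Introduction

In a piecewise stationary multi-armed bandit (PS-MAB), an agent pulls an arm $a_t\in[A]=\{1,\dots,A\}$ at each time $t\le T$. The reward distributions change at unknown times $1=\nu_0<\nu_1<\dots<\nu_N<\nu_{N+1}=T+1$. Rewards are independent. On the $k$th interval $\{\nu_{k-1},\dots,\nu_k-1\}$, those of arm $a$ are identically distributed, with mean $\mu_{a,k}$ and $\sigma^2$-sub-Gaussian noise. The regret is
$$R_T=\mathbb E\sum_{k=1}^{N+1}\sum_{t=\nu_{k-1}}^{\nu_k-1}\Big(\max_a\mu_{a,k}-\mu_{a_t,k}\Big).$$

Huang, Gerogiannis, Bose and Veeravalli [1] analyze DAB procedures, which combine a stationary bandit algorithm, a change detector and forced exploration. They prove $R_T\lesssim\sqrt{ANT\log T}$ under a separation condition [1, (10)]. It requires each interval to hold the latency $d$ of the previous detection and a pre-change window $m$ for the next one. They leave the regret for shorter intervals, and the probability of cascading detection errors, as open questions [1, Sec. IV-C].

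The following picture guides our analysis. Write
$$m\parallel d=\frac{md}{m+d},$$
with value $0$ if $md=0$. Without noise, a GLR test with $m$ pre-change samples raises its alarm after $d$ post-change samples, where $m\parallel d$ equals a constant $b$ set by the threshold and the size of the change. If intervals contain $\lambda b$ samples, the next window is $\lambda b-d$. Since $m\parallel d\le(m+d)/4$, this recursion has a fixed point only if $\lambda\ge4$.

That much is elementary, and our subject is the effect of noise when $\lambda>4$. An analysis with fixed $m$ and $d$ declares failure as soon as one alarm is late. In fact, the detector usually recovers from a late alarm. Near $\lambda=4$, the likeliest failure is a long run of slightly late alarms.

We prove three results.

1. For Gaussian data, a random tridiagonal matrix bounds the success probability of every restarted detector, and the GLR test nearly attains the bound (Theorems 1 and 2).
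2. For equal spacings and change sizes, a cascade has an exact exponent $I(\lambda)$ (Theorem 3). It is at least twice the exponent available from any fixed pair $(m,d)$, and the ratio diverges as $\lambda\downarrow4$.
3. The same function governs regret. We prove an upper bound for general stationary algorithms (Theorem 4) and construct matching environments for horizon-tuned UCB (Theorem 5). With a constant GLR threshold, every regret exponent in $[1/2,1]$ occurs while the separation stays of the order required in [1] (Corollary 1).

We next place these results among earlier ones. Restart-based bandit procedures appear in [2]–[4], and [5] extends the DAB design. AdSwitch [6] needs no separation, so our regret lower bound concerns the DAB design and not the PS-MAB problem itself.

The trade-off between $m$ and $d$ for one change appears in Maillard [7] and in Huang and Veeravalli [8]. Yu et al. [9] treat restarted detectors under a spacing condition that is optimal up to constants. Both [7] and [9] observe that a short pre-change window can hide a change permanently, and our construction ends with such a change. Verzelen et al. [10] study the offline problem, with an exact constant for one change and bounds up to constants for several. Gafni, Iyengar and Zeevi [11] control how a missed change contaminates later tests. We study how delays accumulate into the first miss. To our knowledge, neither the probability of this event nor the resulting regret exponent has been determined before.

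Our matrix has the form of Dyson's disordered chain of masses and springs [12]. A $3/2$ power in a spectral tail is familiar from random Schrödinger operators [13], and our $\operatorname{sech}^2$ trial profile comes from Keller [14]. The sharp lower bound on $I$ uses a sum rule of Killip and Simon [15].

## II. Lower Bounds on the Probability of Cascades

### A. Restarted Detectors

We begin with a single stream of independent Gaussian samples of variance $\sigma^2$. It consists of intervals of lengths $\ell_1,\dots,\ell_{N+1}$. The mean jumps by an amount of size $\Delta_k>0$ at time $\nu_k=1+\ell_1+\dots+\ell_k$. Put $M=\max_k(\ell_k+\ell_{k+1})$.

A *restarted detector* raises alarms at times $\tau_1<\tau_2<\cdots$, with $\tau_0=0$. The $k$th alarm is given by a possibly randomized stopping rule applied to the samples after $\tau_{k-1}$. The rule may depend on $k$, on $\tau_{k-1}$ and on all parameters of the instance. Each rule must have *level* $\delta_{\rm F}$: on i.i.d. $\mathcal N(\mu,\sigma^2)$ data, for every $\mu$, it stops within $M$ samples with probability at most $\delta_{\rm F}$. The success event is
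$$\mathcal S=\{\nu_k\le\tau_k<\nu_{k+1}\text{ for all }k\in[N]\}.$$

For $x\in\mathbb R^{N+1}$ and $y\in\mathbb R^N$, define the symmetric tridiagonal matrix $J(x,y)$ by
$$f^\top J(x,y)f=\sum_{k=1}^{N+1}x_kf_k^2-\sum_{k=1}^N\frac{\sigma^2(y_k)_+^2}{\Delta_k^2}(f_{k+1}-f_k)^2 .$$
Let $Z\in\mathbb R^N$ be a standard normal vector, let $\Phi$ be the normal distribution function, and put $q=\Phi^{-1}(1-\delta_{\rm F})$. Scalars are added to vectors coordinatewise.

**Theorem 1 (lower bound for every detector).** *Every restarted detector of level $\delta_{\rm F}$ satisfies*
$$\mathbb P(\mathcal S)\le\mathbb P\big(J(\ell,q+Z)\succeq0\big).$$

For a history $X_1,\dots,X_n$, let $\bar X_{i:j}$ be the average of $X_i,\dots,X_j$. The Gaussian GLR statistic is
$$G_n=\max_{1\le s<n}\tfrac12D_{s,n}(X)^2,\qquad D_{s,n}(X)=\frac{\sqrt{s\parallel(n-s)}}{\sigma}\,\big|\bar X_{1:s}-\bar X_{s+1:n}\big|,$$
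with $G_1=0$. The test that stops once $G_n\ge\log(2n^3/\delta_{\rm F})$ has level $\delta_{\rm F}$, by a union bound over $(s,n)$.

**Theorem 2 (the GLR test).** *With $h=\sqrt{2\log(2M^3/\delta_{\rm F})}$, this test satisfies*
$$\mathbb P(\mathcal S)\ge\mathbb P\big(J(\ell-1,h+Z)\succ0\big)-N\delta_{\rm F}.$$

Both theorems hold for arbitrary spacings and change sizes, and are proved in Appendix A. Note that $h/q\to1$ when $\delta_{\rm F}\to0$ and $\log M=o(\log(1/\delta_{\rm F}))$.

### B. The Cascade Exponent

For $w\in\mathbb R_+^K$ and $\lambda>0$, define
$$\Lambda(w)=\max_{f\in\mathbb R^{K+1}\setminus\{0\}}\frac{\sum_{k=1}^Kw_k^2(f_{k+1}-f_k)^2}{\sum_{k=1}^{K+1}f_k^2},$$
$$I(\lambda)=\inf\big\{\|z\|_2^2:\ K\ge1,\ z\in\mathbb R_+^K,\ \Lambda(1+z)\ge\lambda\big\}.$$
Here $K$ is the number of changes in a cascade, and $z_k$ measures the bad luck at its $k$th step.

**Proposition 1.** *The function $I$ is continuous, vanishes on $(0,4]$, and is strictly increasing on $[4,\infty)$. For $\lambda\ge4$,*
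$$\max\Big\{\frac12\int_2^{\sqrt\lambda}\!\sqrt{x^2-4}\,dx,\ \frac{(\sqrt\lambda-2)^2}{2}\Big\}\le I(\lambda)\le\big(\sqrt{\lambda/2}-1\big)^2. \tag{1}$$
*As $\varepsilon\downarrow0$, $I(4(1+\varepsilon))=(\frac23+o(1))\,\varepsilon^{3/2}$.*

**Theorem 3 (probability of a cascade).** *Fix $\lambda,\sigma,\Delta>0$. Let $\Delta_k=\Delta$ and $\ell_k=\lceil2\lambda\sigma^2\log(1/\delta_{\rm F})/\Delta^2\rceil$ for all $k$. Let $\delta_{\rm F}\to0$ and $N\to\infty$, with $\log N/\log(1/\delta_{\rm F})\to a\in[0,1)$.*

*(i) If $\lambda<4$ or $I(\lambda)<a$, then $\mathbb P(\mathcal S)\to0$ for every restarted detector of level $\delta_{\rm F}$.*

*(ii) If $I(\lambda)>a$, then every such detector has $\mathbb P(\mathcal S^c)\ge\delta_{\rm F}^{\,I(\lambda)-a+o(1)}$, and the GLR test has $\mathbb P(\mathcal S^c)\le\delta_{\rm F}^{\,\min\{I(\lambda),1\}-a-o(1)}$.*

The proofs are in Appendix B. For $0<a<1$, the sharp spacing is therefore $\lambda=I^{-1}(a)$. As $a\downarrow0$, this equals $4+(4+o(1))(3a/2)^{2/3}$.

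For comparison, suppose that a fixed window and a fixed latency must fit in one interval, with $\lambda>4$. Inequality (3) in Appendix A shows that the late detection probability $\delta_{\rm D}$ of any detector is then at least $\delta_{\rm F}^{(\sqrt\lambda/2-1)^2+o(1)}$. By (1), the cascade exponent is at least twice this one. At $\lambda=4(1+\varepsilon)$, the two are asymptotically $\frac23\varepsilon^{3/2}$ and $\frac14\varepsilon^2$.

## III. The DAB Framework

We use Algorithm 1 of [1], with the exploration frequencies of its Corollary 1. The $k$th *epoch* consists of the rounds $\tau_{k-1}+1,\dots,\tau_k$. For a constant $\alpha_0>0$, put
$$\alpha_k=\alpha_0\sqrt{kA\log T/T},\qquad P_k=\max\{A,\lceil A/\alpha_k\rceil\},\qquad P_0=P_1 .$$
The procedure operates as follows.

- Epoch $k$ is divided into periods of $P_k$ rounds. The first $A$ rounds of each period pull the arms in turn.
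- In the other rounds, a stationary algorithm $\mathcal B$ chooses the arm. It sees only its own pulls.
- Each arm has a detector that sees all rewards of that arm, whether forced or not.
- An alarm on any arm ends the epoch and clears every history.

We consider two properties of the detector.

**Property 1.** It never raises an alarm when $G_n<\theta_0\log T$, and always does when $G_n\ge\theta\log T$.

**Property 2.** For some $\epsilon_T\to0$, it never raises an alarm when $G_n<(\theta-\epsilon_T)\log T$, and always does when $n\le\log^2T$ and $G_n\ge(\theta+\epsilon_T)\log T$.

The GLR test with constant threshold $\theta\log T$ has both properties, with $\theta_0=\theta$.

The GLR and generalized Shiryaev–Roberts (GSR) tests of [1], with $\delta_{\rm F}=T^{-\gamma}$, use a threshold $\beta(n)=\frac52\gamma\log T+\frac{15}4\log n+O(\log\log T)$. The GSR test compares $\beta(n)$ with a statistic between $G_n-2\log n$ and $G_n-\log n$. Hence both tests have Property 2 with $\theta=5\gamma/2$. For large $T$, both have Property 1 with $\theta_0=5\gamma/2$ and $\theta=5\gamma/2+6$.

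Fix $\Delta>0$, and put
$$h=\sqrt{2\theta\log T},\qquad b=\sigma^2h^2/\Delta^2 .$$
We call an environment *$\lambda$-separated* if some mean moves by at least $\Delta$ at every change-point, and
$$\nu_k-\nu_{k-1}\ge\lambda bP_{k-1}\qquad\text{for all }k\in[N]. \tag{2}$$
Condition (10) of [1] reads $\nu_k-\nu_{k-1}\ge dP_{k-1}+mP_k$, with $m$ and $d$ of order $\log T$. Thus (2) asks for the same order of separation, and $\lambda$ plays the role of $(m+d)/b$. We write $C$ for an upper bound on all suboptimality gaps.

## IV. Regret Analysis of DAB Procedures

### A. Modular Upper Bound

Let $R_{\mathcal B}(n)$ bound the regret of $\mathcal B$ over $n\le T$ rounds of any stationary instance with $\sigma^2$-sub-Gaussian noise and gaps at most $C$. Assume that $R_{\mathcal B}$ is concave and nondecreasing.

**Theorem 4 (regret upper bound).** *Let the detector have Property 1, and fix $\lambda,\eta>0$. For all large $T$, depending only on $\lambda,\eta,\theta$ and $\sigma/\Delta$, every $\lambda$-separated environment with $N$ changes satisfies*
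$$\begin{aligned}R_T\le{}&(N+1)R_{\mathcal B}\Big(\frac T{N+1}\Big)+C\lambda b\sum_{k=1}^NP_k+C\big[\alpha_{N+1}T+(N+1)A\big]\\&+CA(N+1)T^{3-\theta_0}+CNT^{1-\theta I(\lambda)+\eta}.\end{aligned}$$

The proof is in Appendix C. The first four terms account for $\mathcal B$, detection delays, forced exploration and false alarms, as in [1, Theorem 3]. The last one accounts for cascades and replaces the term $CTN\delta_{\rm D}$ there. The proof allows $\mathcal B$ to add samples to the detectors' histories adaptively.

### B. A Matching Construction

By *horizon-tuned UCB* we mean the algorithm with index $\hat\mu+2\sigma\sqrt{\log T/n}$ after $n$ pulls of an arm, and index $+\infty$ when $n=0$. This is the version whose regret bound is quoted in [1]. The proofs of [16, Theorems 7.1 and 7.2] give $R_{\mathcal B}(n)=8\sigma\sqrt{An\log T}+3AC$ for $n\le T$.

**Theorem 5 (regret lower bound).** *Fix $A\ge3$, $\theta\ge5/2$ and $\lambda,\eta>0$. Let $\mathcal B$ be horizon-tuned UCB, and let the detector have Property 2. There are $N$ and $C$, independent of $T$, such that for all large $T$ some $\lambda$-separated Gaussian environment with $N$ changes and gaps at most $C$ has*
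$$R_T\ge T^{1-\theta I(\lambda)-\eta}.$$
*If $\lambda<4$, one can take $R_T\ge0.03\,\Delta T$.*

The proof is in Appendix D. A very poor arm changes repeatedly and starts a cascade. Its last alarm falls just before another arm becomes optimal. UCB has already discarded that arm, and the detector holds too few reference samples ever to notice the change.

### C. The Exact Regret Exponent

Let $R_T^*(\lambda,N,C)$ be the supremum of $R_T$ over $\lambda$-separated environments with at most $N$ changes and gaps at most $C$.

**Corollary 1.** *Fix $A\ge3$ and $\theta\ge5/2$. For horizon-tuned UCB and the GLR test with constant threshold $\theta\log T$,*
$$\sup_{N,C}\ \limsup_{T\to\infty}\frac{\log R_T^*(\lambda,N,C)}{\log T}=\max\Big\{\frac12,\ 1-\theta I(\lambda)\Big\}.$$

*Proof.* For fixed $N$ and $C$, the first four terms in Theorem 4 are $O(\sqrt{T\log T})$. This gives the upper bound. Theorem 5 gives the lower bound $1-\theta I(\lambda)$.

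For the lower bound $1/2$, take a stationary Gaussian environment with a suboptimal arm. With probability at least $1-AT^{2-\theta}$ there is no alarm, and this arm is pulled at least $\lfloor T/P_1\rfloor\gtrsim\sqrt{T\log T}$ times. ∎

Put $\lambda_c=I^{-1}(1/(2\theta))$. For boundedly many changes, the rate of [1] holds for every $\lambda>\lambda_c$, and fails by a power of $T$ for every $\lambda<\lambda_c$.

For example, $\theta=3$ gives $5.3<\lambda_c<5.8$. The first inequality follows by taking $z=(0.17,0.32,0.17)$, and the second follows from (1). The fixed-window exponent $(\sqrt\lambda/2-1)^2$ reaches $1/(2\theta)$ only at $\lambda\approx7.93$.

**Remark 1.** Theorem 5 uses the fact that UCB is tuned to the horizon and never sees forced samples. We make no such claim for anytime indices, or for the shared history of [2]. For the time-varying thresholds of [1] with $\gamma>1$, Theorems 4 and 5 both apply, but with different values of $\theta$. In that case they only bracket the exponent.

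## V. Conclusions

Clearing the history at each alarm couples successive detection problems. For Gaussian data, we described this coupling by a random tridiagonal matrix and obtained the exact exponent of a cascade. This gave the exact worst-case regret exponent of a standard DAB procedure as a function of the separation. Our detection bounds apply to every restarted detector, while the regret lower bound applies to detectors with Property 2. Whether a detector that deliberately postpones some alarms can have a smaller regret exponent remains open.

## Appendix A: Proof of Theorems 1 and 2

**Lemma 1.** *Let $m_j,d_j\ge0$ for $j\in[k]$, and put $d_0=m_{k+1}=0$. The quadratic form*
$$\sum_{j=1}^{k+1}(d_{j-1}+m_j)f_j^2-\sum_{j=1}^k(m_j\parallel d_j)(f_{j+1}-f_j)^2$$
*is nonnegative, and vanishes at some $f\ne0$.*

*Proof.* We have $mx^2+dy^2-(m\parallel d)(x-y)^2=(mx+dy)^2/(m+d)$, read as $0$ if $m=d=0$. Hence the form is a sum of $k$ squares of linear functions of $k+1$ variables. ∎

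We also use a standard coupling. Suppose that, given the past, each $Y_k$ is stochastically larger than a fixed law. Then on an extended space there are i.i.d. variables $W_k$ with that law such that $Y_k\ge W_k$ for all $k$. To construct them, write each $Y_k$ as its conditional quantile function evaluated at a uniform variable independent of the past, and evaluate the fixed quantile function at the same variable. The same holds with the inequalities reversed.

Let $\mathcal S_k$ be the event that $\nu_j\le\tau_j<\nu_{j+1}$ for all $j\le k$. Define
$$m_k=\nu_k-1-\tau_{k-1},\qquad d_k=\tau_k-\nu_k+1 .$$
Then $m_1=\ell_1$ and $d_k+m_{k+1}=\ell_{k+1}$. Given the history up to $\tau_{k-1}$, on $\mathcal S_{k-1}$, the $k$th rule receives $m_k$ fresh samples with one mean, followed by $\ell_{k+1}$ with another.

*Proof of Theorem 1.* Fix $d\in[\ell_{k+1}]$. The mean vector of the first $m_k+d$ samples lies at Euclidean distance $\Delta_k\sqrt{m_k\parallel d}$ from the nearest constant vector. Under that constant vector, the rule stops with probability at most $\delta_{\rm F}$. On $\mathcal S_{k-1}$, the Neyman–Pearson lemma therefore gives
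$$\mathbb P(d_k\le d\mid\text{past})\le\Phi\Big(\frac{\Delta_k}\sigma\sqrt{m_k\parallel d}-q\Big). \tag{3}$$

Put $Y_k=(\Delta_k/\sigma)\sqrt{m_k\parallel d_k}-q$ on $\mathcal S_k$, and $Y_k=+\infty$ otherwise. Given $y$, apply (3) to the largest $d\in[\ell_{k+1}]$ for which the argument of $\Phi$ is at most $y$. If there is no such $d$, then $Y_k>y$. In either case $\mathbb P(Y_k\le y\mid\text{past})\le\Phi(y)$, so we may couple with $Y\ge Z$.

On $\mathcal S$, this gives $m_k\parallel d_k\ge\sigma^2(q+Z_k)_+^2/\Delta_k^2$ for every $k$, and also $d_N\le\ell_{N+1}$. Lemma 1 yields $J(\ell,q+Z)\succeq0$. ∎

*Proof of Theorem 2.* The first error is either a false alarm, $\tau_k<\nu_k$, or a miss, $\tau_k\ge\nu_{k+1}$. The first possibility has probability at most $N\delta_{\rm F}$.

Put $d_k'=\min\{d_k-1,\ell_{k+1}\}$. If $\mathcal S_{k-1}$ holds and $m_k,d_k'\ge1$, let $Y_k=(\Delta_k/\sigma)\sqrt{m_k\parallel d_k'}-h$. Otherwise let $Y_k=-\infty$. For $m_k\ge1$ and $d\in[\ell_{k+1}]$, the event $d_k'\ge d$ forces $D_{m_k,m_k+d}<h$. Its conditional probability is thus at most $\Phi(h-(\Delta_k/\sigma)\sqrt{m_k\parallel d})$. Taking the smallest $d$ compatible with $Y_k\ge y$ gives $\mathbb P(Y_k\ge y\mid\text{past})\le\Phi(-y)$. We may therefore couple with $Y\le Z$.

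Suppose that the first error is a miss at $k$. For $j\le k$,
$$m_j\parallel d_j'=\frac{\sigma^2(h+Y_j)_+^2}{\Delta_j^2}\le\frac{\sigma^2(h+Z_j)_+^2}{\Delta_j^2}.$$
Moreover, $m_1=\ell_1$, $d'_{j-1}+m_j=\ell_j-1$ for $2\le j\le k$, and $d'_k=\ell_{k+1}$. Take the vector $f\neq0$ that Lemma 1 gives for $(m_j,d'_j)_{j\le k}$, and extend it by zeros. Then $f^\top J(\ell-1,h+Z)f\le0$. ∎

## Appendix B: Proof of Proposition 1 and Theorem 3

Let $V(w)$ be the $K\times(K+1)$ matrix with rows $w_k(e_k+e_{k+1})^\top$. Replacing $f_k$ by $(-1)^kf_k$ shows that $\sqrt{\Lambda(w)}=\|V(w)\|$, the operator norm. The function $\Lambda$ is nondecreasing in each coordinate, and does not increase when $w$ is restricted to consecutive coordinates.

*Proof of Proposition 1.*

• *Elementary bounds.* For $z=0\in\mathbb R^K$, we have $\Lambda(1+z)=2+2\cos(\pi/(K+1))$. Hence $I=0$ on $(0,4)$. The triangle inequality and the Frobenius norm give $\sqrt{\Lambda(1+z)}\le2+\sqrt2\|z\|_2$, so $I(\lambda)\ge(\sqrt\lambda-2)^2/2$ for $\lambda\ge4$. Taking $K=1$ gives the upper bound in (1).

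• *Continuity and strict monotonicity.* Let $4<\lambda_1<\lambda_2$. For $0<t\le1$, we have $\Lambda(1+tz)\ge t^2\Lambda(1+z)$. Also, $t\mapsto\sqrt{\Lambda(1+tz)}$ is convex and is at most $2$ at $t=0$. These two facts give
$$\frac{\lambda_2}{\lambda_1}I(\lambda_1)\le I(\lambda_2)\le\Big(\frac{\sqrt{\lambda_2}-2}{\sqrt{\lambda_1}-2}\Big)^2I(\lambda_1).$$
The value and continuity at $4$ follow from the trial profile below.

• *The integral bound.* Put $F(E)=\frac12\int_2^{|E|}\sqrt{x^2-4}\,dx$. Consider a Jacobi matrix on $\ell^2(\mathbb N)$ with zero diagonal and positive off-diagonal entries $a_n$, all but finitely many equal to one. The $P_2$ sum rule of [15], with its nonnegative entropy term dropped, states that the eigenvalues $E_j$ outside $[-2,2]$ satisfy
$$\sum_jF(E_j)\le\frac12\sum_n\big(a_n^2-1-2\log a_n\big).$$

Let $w=1+z$ have $\Lambda(w)\ge\lambda>4$, and take $(a_n)=(w_1,w_1,\dots,w_K,w_K,1,1,\dots)$. The leading block of size $2K+1$ is a reordering of $\begin{pmatrix}0&V(w)\\V(w)^\top&0\end{pmatrix}$. The essential spectrum is $[-2,2]$, so the Jacobi matrix has an eigenvalue $E\ge\sqrt\lambda$. Its diagonal is zero, so $-E$ is also an eigenvalue. Hence
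$$2F(\sqrt\lambda)\le\sum_k\big(w_k^2-1-2\log w_k\big)\le2\|z\|_2^2,$$
where we used $\log(1+z_k)\ge z_k-z_k^2/2$. This proves (1), and $F(2\sqrt{1+\varepsilon})\sim\frac23\varepsilon^{3/2}$.

• *A matching profile.* For small $s>0$, let $y_k=\operatorname{sech}(sk)$ for integers $|k|\le s^{-2}$, and $y_k=0$ otherwise. On this range, put $z_k=s^2y_k^2/4$ and $w_k=1+z_k$. Riemann sums give
$$\sum y_k^2\sim\frac2s,\qquad\sum y_k^4\sim\frac4{3s},\qquad\sum(y_{k+1}-y_k)^2\sim\frac{2s}3 .$$
Testing $V(w)^\top$ on the vector $(y_k/w_k)$ gives
$$\Lambda(w)\ge\frac{4\sum y_k^2-\sum(y_{k+1}-y_k)^2}{\sum y_k^2/w_k^2}=\frac{4-s^2/3+o(s^2)}{1-s^2/3+o(s^2)}=4+s^2+o(s^2).$$
Since $\|z\|_2^2\sim s^3/12$, taking $s=(2+o(1))\sqrt\varepsilon$ completes the proof. ∎

**Lemma 2.** *Let $W_1,\dots,W_N$ be independent, with $\mathbb P(W_k>x)\le e^{-x^2/2}$ for $x\ge0$. For fixed $\lambda,\eta>0$, all large $h$ and all $N$,*
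$$\mathbb P\big(\Lambda((h+W)_+)\ge\lambda h^2\big)\le N\exp\big(-\tfrac12h^2(I(\lambda)-\eta)\big).$$

*Proof.* Fix an integer $K\ge2$ and put $t=1-1/K$. For $w\in\mathbb R_+^N$, the matrix $H=V(w)V(w)^\top$ is tridiagonal with top eigenvalue $\Lambda(w)$. For each residue $r$ modulo $K$, let $H_r$ be obtained by deleting the entries that link $k$ and $k+1$ for all $k\equiv r$. The average of these $K$ matrices is $tH+K^{-1}\operatorname{diag}(H)\succeq tH$. So some $H_r$ has top eigenvalue at least $t\Lambda(w)$. As $H_r$ is block diagonal, some window of at most $K$ consecutive coordinates of $w$ has $\Lambda\ge t\Lambda(w)$.

On the event in the lemma, one of at most $N$ windows of length $\min\{K,N\}$ therefore has $\sum(W_k)_+^2\ge h^2I(t\lambda)$. The tail assumption gives $\mathbb Ee^{t(W_k)_+^2/2}\le K$. Hence the probability is at most $NK^Ke^{-th^2I(t\lambda)/2}$. Take $K$ large and use the continuity of $I$. ∎

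*Proof of Theorem 3.* Here $q^2\sim h^2\sim2\log(1/\delta_{\rm F})$, and $\ell_k\Delta^2/\sigma^2\sim\lambda q^2$. The upper bound in (ii) follows from Theorem 2, Lemma 2 and the continuity of $I$.

For the lower bounds, fix $\eta>0$. Choose $z\in\mathbb R_+^K$ with $\Lambda(1+z)>\lambda$ and $\|z\|_2^2\le I(\lambda)+\eta$, taking $z=0$ if $\lambda<4$. A block of $K$ coordinates of $Z$ dominates $qz$ with probability
$$p=\prod_i\Phi(-qz_i)=\delta_{\rm F}^{\|z\|_2^2+o(1)}.$$
For small $\delta_{\rm F}$, one such block prevents $J(\ell,q+Z)\succeq0$. Theorem 1 gives $\mathbb P(\mathcal S)\le(1-p)^{\lfloor N/K\rfloor}$. If $z=0$, then $p=2^{-K}$. Both remaining claims follow on letting $\eta\downarrow0$. ∎

## Appendix C: Proof of Theorem 4

Generate the rewards from independent i.i.d. lists, one for each arm, epoch and interval. Each pull reads the next entry of the appropriate list. Put $\ell=\lfloor\lambda b\rfloor$.

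Suppose that no error occurred in the first $k-1$ epochs. An alarm before $\nu_k$ is a *false alarm*. If there is none and $k\le N$, let $d_k$ be the largest $d\in\{0,\dots,\ell\}$ such that the $dP_k$ rounds starting at $\nu_k$ lie within the horizon and pass without an alarm. We call $d_k=\ell$ a *miss*. False alarms and misses are the *errors*.

If epoch $k<N$ has no error, then $\nu_k\le\tau_k<\nu_k+(d_k+1)P_k$. Define $m_1=\ell$ and $m_{k+1}=\ell-1-d_k$. By (2) and $P_{k+1}\le P_k$, each arm is forced at least $m_{k+1}$ times between $\tau_k$ and $\nu_{k+1}$. Likewise, it is forced at least $m_1$ times before $\nu_1$.

• *False alarms.* For an i.i.d. list, each event $D_{s,n}^2/2\ge\theta_0\log T$ has probability at most $2T^{-\theta_0}$. A union bound shows that the first error is a false alarm with probability at most $A(N+1)T^{2-\theta_0}$.

• *Misses.* If there is no error before $\nu_k$ and $m_k,d_k\ge1$, put $Y_k=(\Delta/\sigma)\sqrt{m_k\parallel d_k}-h$. Otherwise put $Y_k=-\infty$. Condition on the history up to $\tau_{k-1}$ and write $m=m_k$. Fix $y>0$, and let $d\in[\ell]$ be the smallest value with $(\Delta/\sigma)\sqrt{m\parallel d}\ge h+y$. If there is none, then $Y_k<y$.

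Consider an arm whose mean moves by at least $\Delta$ at $\nu_k$, upward without loss of generality. Let $\xi$ and $\xi'$ be its centered pre-change and post-change lists for this epoch. If $Y_k\ge y$, its detector receives some number $n\ge m$ of pre-change samples and then $d$ post-change samples, without an alarm. Property 1 gives
$$\Delta+\bar\xi'_{1:d}-\bar\xi_{1:n}<\frac{h\sigma}{\sqrt{n\parallel d}}\le\frac{h\sigma}{\sqrt{m\parallel d}} .$$
The number $n$ may depend on the data. However, $\bar\xi_{1:n}-\bar\xi'_{1:d}$ is a reversed martingale in $n\ge m$, and its value at $n=m$ is $\sigma^2/(m\parallel d)$-sub-Gaussian. Doob's inequality, applied to its exponential, yields
$$\mathbb P(Y_k\ge y\mid\text{past})\le\mathbb P\Big(\sup_{n\ge m}\big(\bar\xi_{1:n}-\bar\xi'_{1:d}\big)\ge\frac{y\sigma}{\sqrt{m\parallel d}}\Big)\le e^{-y^2/2}.$$
We may thus couple with $Y\le W$, where $W$ is as in Lemma 2.

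If the first error is a miss at $k$, apply Lemma 1 to $(m_j,d_j)_{j\le k}$. All coefficients $d_{j-1}+m_j$ are at least $\ell-1$, so
$$\Lambda((h+W)_+)\ge(\ell-1)\Delta^2/\sigma^2=(\lambda-o(1))h^2 .$$
By Lemma 2 and the continuity of $I$, this has probability at most $NT^{-\theta I(\lambda)+\eta}$ for large $T$.

• *Regret.* Runs with an error cost at most $CT$ each, which gives the last two terms. In a run without errors, the rounds from $\nu_k$ to $\min\{\tau_k,T\}$ cost at most $C\ell P_k$. There are at most $N+1$ epochs, and hence at most $\alpha_{N+1}T+(N+1)A$ forced pulls.

It remains to count the pulls of $\mathcal B$ in epoch $k$ before $\nu_k$. Whether the earlier epochs had an error is known at $\tau_{k-1}$. If they had none, $\mathcal B$ starts afresh on a stationary instance, for at most $\nu_k-\nu_{k-1}$ rounds. Interrupting it cannot increase its regret. These pulls thus contribute at most $R_{\mathcal B}(\nu_k-\nu_{k-1})$ in expectation. Summing over $k$ and using concavity completes the proof. ∎

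## Appendix D: Proof of Theorem 5

Throughout, $T$ is sufficiently large.

• *Planning the alarms.* Choose $z\in\mathbb R_+^K$ with $\lambda'=\Lambda(1+z)>\lambda$ and $\theta\|z\|_2^2\le\theta I(\lambda)+\eta/3$. Take $z=0$ if $\lambda<4$. Put $\hat w=1+z$, and let $f>0$ be the Perron vector of $V(\hat w)^\top V(\hat w)$. For $j\in[K]$, define
$$\hat m_j=\hat w_j^2\,\frac{f_j+f_{j+1}}{f_j},\qquad\hat d_j=\hat w_j^2\,\frac{f_j+f_{j+1}}{f_{j+1}} .$$
Then $\hat m_j\parallel\hat d_j=\hat w_j^2$. The eigenvalue equations say that $\hat m_1=\hat d_K=\lambda'$ and $\hat d_{j-1}+\hat m_j=\lambda'$ for $2\le j\le K$.

Choose $K_0\ge1$ with $\lambda'\sqrt{K_0/(K_0+1)}>\lambda$, and put $N=K_0+K+1$. We fix the following constants, called the *plan*:

- For $k\le K_0$, let $m_k=2\lambda+2$, $d_k=m_k/(m_k-1)$ and $w_k=1$.
- For $j\in[K]$, let $(m_{K_0+j},d_{K_0+j},w_{K_0+j})=(\hat m_j,\hat d_j,\hat w_j)$.
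- Let $m_N=1/50$.

Thus $m_k\parallel d_k=w_k^2$ for all $k<N$. Starting from $t_0=0$, set
$$\nu_k=\lceil t_{k-1}+m_kbP_k\rceil\quad(k\le N),\qquad t_k=\nu_k+d_kbP_k\quad(k<N).$$
We have $m_1>\lambda$ and $d_{k-1}+m_k\sqrt{(k-1)/k}>\lambda$ for $2\le k\le N$. Since $P_k/P_{k-1}\to\sqrt{(k-1)/k}$, condition (2) holds. Also, $\nu_N=O(\sqrt{T\log T})$.

• *The environment.* Rewards are Gaussian with variance $\sigma^2$. Let $\Gamma\ge\Delta$ be a constant to be chosen.

- Arm 1 has mean $0$.
- Arm 2 has mean $-0.95\Delta$ before $\nu_N$, and $0.05\Delta$ from then on.
- The mean of arm 3 alternates between $-\Gamma$ and $-\Gamma-\Delta$, changing at $\nu_1,\dots,\nu_{N-1}$.
- Any other arm has mean $-\Gamma$.

We may take $C=\Gamma+2\Delta$. Let $\mathcal E$ be the event that arm 2 is pulled at most $T/10$ times from $\nu_N$ on. Then
$$R_T\ge0.04\,\Delta T\,\mathbb P(\mathcal E). \tag{4}$$

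• *Change of measure.* Put $\zeta=\eta/(3\theta K)$. Define a law $\mathbb Q$ by shifting the means of certain pulls of arm 3 in each epoch $k<N$:

- Its first $\lfloor(m_k+\zeta)b\rfloor$ pulls of that epoch in $[\nu_{k-1},\nu_k)$ move toward the post-change mean by $\Delta(1-1/w_k)\,d_k/(m_k+d_k)$.
- Its first $\lfloor(d_k+\zeta)b\rfloor$ pulls of that epoch in $[\nu_k,\nu_{k+1})$ move toward the pre-change mean by $\Delta(1-1/w_k)\,m_k/(m_k+d_k)$.

The two groups then differ in mean by $\Delta/w_k$. The shift $u_t$ at time $t$ is known before the reward is drawn. On every path,
$$\sum_t\frac{u_t^2}{2\sigma^2}\le\frac{b\Delta^2}{2\sigma^2}\sum_{k<N}\Big(1-\frac1{w_k}\Big)^2(w_k^2+\zeta)\le\kappa:=\theta\big(\|z\|_2^2+K\zeta\big)\log T .$$
Under $\mathbb Q$, the log-likelihood ratio $\log(d\mathbb Q/d\mathbb P)$ is the left side plus a centered martingale of variance at most $2\kappa$. By Chebyshev's inequality, $\mathbb Q(\mathcal E)\to1$ implies
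$$\mathbb P(\mathcal E)\ge\tfrac12\exp\big(-\kappa-(\log T)^{2/3}\big).$$
Together with (4), this gives the first claim. If $z=0$, then $\mathbb Q=\mathbb P$, and (4) gives the second. It remains to show that $\mathbb Q(\mathcal E)\to1$.

• *Controlling the noise.* Under $\mathbb Q$, fix an arm and an epoch $k\le N$. The noise terms of the arm's successive pulls in that epoch form an i.i.d. $\mathcal N(0,\sigma^2)$ sequence, after padding with fresh variables. So do the noise terms of those pulls made by UCB. Put $\omega=(\log T)^{1/4}$. By union bounds, with probability tending to one, each of these $2AN$ sequences $\xi$ satisfies:

(a) $\sqrt n\,|\bar\xi_{1:n}|<2\sigma\sqrt{\log T}$ for $n\le T$, and $\sqrt n\,|\bar\xi_{1:n}|\le\sigma\omega$ for $n\le\log^4T$.

(b) $D_{s,n}(\xi)\le\sqrt{4.5\log T}$ for $s<n\le T$, and $D_{s,n}(\xi)\le\omega$ for $s<n\le\log^4T$.

For $n>\log^4T$, we can combine (a) with the identity $\sigma D_{s,n}(\xi)=\sqrt{sn/(n-s)}\,|\bar\xi_{1:s}-\bar\xi_{1:n}|$. With (b), this gives:

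(c) $D_{s,n}(\xi)\le2\omega$ for $s\le\log^2T$ and $s<n\le T$.

For the UCB sequence of arm 2 in epoch $N$, define $U(n)=-0.95\Delta+\bar\xi_{1:n}+2\sigma\sqrt{\log T/n}$. Its density is at most $\sqrt n/\sigma$. So, with probability tending to one:

(d) $U(n)\notin[0,T^{-1/7}]$ for all $n\le b$.

We show that (a)–(d) imply $\mathcal E$. By (b), Property 2 and $h^2\ge5\log T$, a history with constant mean never triggers an alarm. By (a), the index of arm 1 is always positive. An arm $a\ge3$ has index below $-\Gamma+4\sigma\sqrt{\log T/n}$. Hence UCB pulls it at most $\rho b$ times per epoch, where $\rho=4\Delta^2/\Gamma^2$.

Each $D_{s,n}$ is a seminorm, so we can treat mean and noise separately. Let a vector $x$ have $n_0$ equal entries, followed by $n_1$ entries that differ from them by $\Delta'$. With $n=n_0+n_1$,
$$\max_sD_{s,n}(x)=\frac{\Delta'}\sigma\sqrt{n_0\parallel n_1},\qquad D_{s,n}(x)\le\frac{\Delta'n_0}{\sigma\sqrt s}\quad\text{for }s\ge n_0. \tag{5}$$
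For the first identity, note that $\sigma D_{s,n}(x)$ is the length of a projection of the centered vector, and that $s=n_0$ retains its full length. The second bound is immediate from the definition.

• *The first $N-1$ epochs.* Below, constants in $O(\rho)$ depend only on the plan. We take $\Gamma$ so large that each of the finitely many $O(\rho)$ terms is small compared with $\zeta$, with $1/100$, and with every $m_k$ and $d_k$. We prove by induction that
$$\tau_k=t_k+O(\rho)\,bP_k\qquad\text{for }k<N.$$
This holds for $k=0$. Suppose that it holds for $k-1$. Then epoch $k$ lies in the $k$th interval until $\nu_k$, and no alarm occurs before $\nu_k$. By that time, arm 3 has $n_0=(m_k+O(\rho))b$ samples, all of them shifted.

Between $\nu_k$ and $\nu_{k+1}$, only arm 3 can trigger an alarm. While it has $n_1\le(d_k+\zeta)b$ post-change samples, (b) and (5) give
$$\bigg|\sqrt{2G_n}-h\sqrt{\frac{(n_0/b)\parallel(n_1/b)}{m_k\parallel d_k}}\bigg|\le\omega=o(h).$$
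Both partial derivatives of $m\parallel d$ are positive at $(m_k,d_k)$. So there is a constant $c$, depending only on the plan, such that the fraction is at most $1-\rho$ for $n_1\le(d_k-c\rho)b$, and at least $1+\rho$ for $n_1\ge(d_k+c\rho)b$.

By Property 2, the alarm occurs at $n_1=(d_k+O(\rho))b$. At most $\rho b$ of these samples come from UCB, and the others arrive once per period. Hence $\tau_k=\nu_k+(d_k+O(\rho))bP_k<\nu_{k+1}$, which completes the induction.

• *The last epoch.* Epoch $N$ starts between $0.01\,bP_N$ and $0.03\,bP_N$ rounds before $\nu_N$, and no alarm occurs before $\nu_N$. Let $n^*$ be the first $n$ with $U(n)<0$. At $n=\lfloor0.9b\rfloor$, we have $\bar\xi_{1:n}=o(1)$ by (a), and
$$2\sigma\sqrt{\log T/n}=\frac{(2+o(1))\Delta}{\sqrt{1.8\,\theta}}\le0.945\,\Delta .$$
Thus $n^*\le0.9b$. By (d), $U(n)>T^{-1/7}$ for $n<n^*$.

By (a), the index of arm 1 is below $T^{-1/7}$ once it has $T^{1/3}$ pulls. So UCB pulls arm 2 exactly $n^*$ times within its first $T^{1/3}+O(\log T)$ rounds, well before $\nu_N$. After that, the index of arm 2 is negative, and forced pulls do not update it. UCB never selects it again in this epoch.

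The detector of arm 2 therefore holds $n_0\le0.94b$ pre-change samples. For every later history, of any length $n\le T$, (b), (c) and (5) give
$$D_{s,n}\le\begin{cases}\sqrt{0.94}\,h+2\omega,&s\le\log^2T,\\[2pt]O(1)+\sqrt{4.5\log T},&s>\log^2T.\end{cases}$$
Both bounds are below $0.98h$, so this detector never raises an alarm. All other arms have constant means in epoch $N$, and the epoch lasts until $T$. From $\nu_N$ on, arm 2 receives only its forced pulls, of which there are at most $T/P_N+1=o(T)$. Hence $\mathcal E$ occurs, and the proof is complete. ∎
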